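\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Dependence conditions on the regressor alone: uniform ergodic theorems and Fr\'echet regression for curves in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression with an infinite-dimensional parameter is usually justified by a mixing condition on the regressor--response pair, and ergodicity of the pair is known to be insufficient. It is shown that a condition beyond ergodicity is needed for the regressor only. Suppose that the finite windows of a stationary process satisfy the uniform law of large numbers over all families of $N_n$ bounded functions. Then the law persists, with the same $N_n$, after weighting by any jointly ergodic integrable sequence. This is proved both in mean and almost surely. Every subexponential $N_n$ is allowed for a class of regressors that contains all absolutely regular processes, and many processes that do not mix. If the regressor has a conditional density given its own past, and the response takes finitely many values, the unordered sample even coincides with an independent one up to $o(n)$ observations. For curves in a compact Riemannian manifold, it follows that the unregularized global Fr\'echet predictor and the conditional Fr\'echet mean, where unique, are consistently estimated in the supremum geodesic distance. The tuning depends on the regressor process only. An example shows that an ergodic regressor is not enough, even when its law is known.
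\end{abstract}

\noindent\emph{Keywords} Fr\'echet functional regression, Riemannian manifold, stationary ergodic response, uniform law of large numbers, coupling.

\section{Introduction}

Global Fr\'echet regression predicts a response in a metric space by a weighted Fr\'echet mean, with the weights of linear least squares \cite{PM}. A kernel version for independent data is given in \cite{BLX}, and local versions for dependent manifold-valued data in \cite{RT,CL}. Torres-Signes, Fr\'{\i}as and Ruiz-Medina \cite{TFR} treat a stationary sequence of pairs of curves in a compact manifold. They map the regressor to the tangent spaces along its mean curve, as in \cite{DM}, and tame the inverse covariance operator by a fixed smoother. Their target is therefore a regularized predictor.

The assumptions of \cite{TFR} have an unusual asymmetry. Ergodicity of moments is required of the regressor alone, while the response enters through a separate summability condition, interpreted there as short range dependence. This suggests the question studied here. Can the regularization be removed under conditions on the temporal dependence of the regressor only? Such conditions are attractive, because the regressor is often designed or well understood, as a satellite orbit is, whereas the response is the object under study.

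Existing consistency theorems for infinite-dimensional targets restrict the dependence of the response in one of three ways. The pair may be mixing or weakly dependent (see, e.g., \cite{ND,SHS,HKi}). The errors may be independent of the whole regressor process \cite{Yang}. Or the errors may have a martingale difference structure \cite{LL}. Ergodicity of the pair suffices for a fixed Vapnik--Chervonenkis class \cite{AN}, and for regularization chosen with knowledge of the joint law \cite{SHS}. However, Nobel \cite{Nobel} proved that no regression estimator is consistent for all ergodic pairs. Conditions on the regressor alone do appear in online learning \cite{Han,BJ}. There they control the regret along the observed sequence, which says nothing about the error of a fitted function at a new point.

The difficulty is already present for independent regressors $X_s$. An error of the form $\zeta_s\phi(X_s)$, with a centred and slowly switching sign $\zeta_s$, cannot be told from signal until the sign has changed many times. An ergodic response may contain such terms on infinitely many time scales, and the signs may depend on the entire regressor path. A flexible estimator will find them, and a validation sample from the same period will confirm them.

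The main result, Theorem \ref{th1}, shows that their total effect vanishes. Whatever growth of complexity is permitted by the windows of the regressor process is also permitted after any ergodic response is attached. No mixing coefficient appears in the statement. Theorem \ref{th2} gives a qualitative condition on the regressor under which the permitted growth is the same as for independent data. It also gives a coupling of the whole sample with an independent one. To our knowledge, results of this kind for an unrestricted ergodic response are new even for independent real regressors. Theorem \ref{th3} and Corollary \ref{cor} then answer the question for curves in manifolds.

Section \ref{s2} fixes the notation, and Section \ref{s3} defines the curve predictors. The results are stated in Section \ref{s4}. Section \ref{s5} contains examples and a counterexample, and Section \ref{s6} discusses the limits of the results. Proofs are collected in the Appendices.

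\section{Preliminaries}\label{s2}

Let $X=(X_s)_{s\in\mathbb{Z}}$ be a stationary ergodic process in a standard Borel space $E$, with marginal law $P$. Its \emph{window processes} are
\[
X^{[m]}_s=(X_s,\dots,X_{s+m-1}),\qquad m\geq1.
\]
A \emph{weight} is a real process $W$ such that $(X,W)$ is stationary ergodic and $\E|W_0|<\infty$. Nothing else is assumed about the relation between $W$ and $X$. For a finite family $F$ of Borel functions $f:E\to[-1,1]$, put
\[
D_n(F;X,W)=\max_{f\in F}\Big|\frac1n\sum_{s=1}^nW_sf(X_s)-\E[W_0f(X_0)]\Big| .
\]
Given positive integers $N=(N_n)$, an \emph{$N$-sieve} is a sequence $(F_n)$ of such families with $1\leq|F_n|\leq N_n$.

\begin{definition}
The sequence $N$ is \emph{admissible} for $X$ if $\E D_n(F_n;X,W)\to0$ for every $N$-sieve and every weight $W$. It is \emph{strongly admissible} if $D_n(F_n;X,W)\to0$ almost surely (a.s.) for every $N$-sieve and every weight.
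\end{definition}

By uniform integrability, strong admissibility implies admissibility.

\begin{definition}
For $q\geq1$, let $\sigma_X(q)$ be the mass of the singular part of the joint law of $(X_s)_{s\leq0}$ and $X_q$, with respect to the product of their laws.
\end{definition}

Thus $\sigma_X(q)=0$ means that $X_q$ has a conditional density with respect to $P$, given the past up to time $0$. The absolute regularity coefficient $\beta_X(q)$ dominates the total variation distance between the same two measures. Hence $\sigma_X(q)\leq\beta_X(q)$.

We write $P_n$ for averages over $s=1,\dots,n$. The ergodic theorem will be used for integrable variables in separable Banach spaces. All minimizers and maximizers are chosen measurably.

\section{Fr\'echet regression for curves without a fixed smoother}\label{s3}

\subsection{Model assumptions}

Let $\M\subset\mathbb{R}^{d_0}$ be a compact connected smooth Riemannian submanifold without boundary, with geodesic distance $d$ and injectivity radius $\operatorname{inj}\M$. Let $\T=[0,1]$ and $\HH=L^2(\T;\mathbb{R}^{d_0})$. The regressors $X_s$ and the responses $Y_s$ take values in the space $E=\mathcal{C}_{\M}(\T)$ of continuous curves in $\M$. We consider the following conditions.
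\begin{itemize}
\item[(i)] The process $(X_s,Y_s)_{s\in\mathbb{Z}}$ is stationary and ergodic.
\item[(ii)] For each $t\in\T$, the function $p\mapsto\E d^2(X_0(t),p)$ has a unique minimizer $\mu(t)$.
\item[(iii)] The Lipschitz constant of $Y_0$ is square integrable. There are a continuous curve $o$ and a radius $r<\frac12\operatorname{inj}\M$ such that, a.s., $Y_0(t)$ lies in the ball $K_t=\{z:d(z,o(t))\leq r\}$ for every $t$.
\end{itemize}
Write $K=\{(t,z):z\in K_t\}$. The curvature may have either sign, and the regressor curves may cross the cut locus of $\mu$.

\subsection{The Fr\'echet weights}

Let $\log_py$ be a Borel choice of a shortest vector $v$ with $\exp_pv=y$. Let $\widehat\mu_n(t)$ be a sample Fr\'echet mean of $X_1(t),\dots,X_n(t)$. For a curve $x$, define elements of $\HH$ by
\begin{align*}
V(x)&=\log_{\mu(\cdot)}x(\cdot), & \psi(x)&=V(x)-\E V(X_0),\\
\widehat V(x)&=\log_{\widehat\mu_n(\cdot)}x(\cdot), & \widehat\psi(x)&=\widehat V(x)-P_n\widehat V .
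\end{align*}
The covariance operators are $R=\E[\psi(X_0)\otimes\psi(X_0)]$ and $\widehat R=P_n(\widehat\psi\otimes\widehat\psi)$. For $\lambda_n>0$, the empirical Fr\'echet weights are
\[
w_n(X_s,x)=1+\ip{\widehat\psi(x)}{(\widehat R+\lambda_n)^{-1}\widehat\psi(X_s)}_{\HH}.
\]
The accuracy of their ingredients is measured by
\[
e_n=\|\widehat R-R\|_{\mathrm{op}}+P_n\|\widehat\psi-\psi\|_{\HH}^2+\int\|\widehat\psi-\psi\|_{\HH}^2\,dP .
\]
This bounded variable is a function of the regressors only. Under (i)--(ii) it tends to zero a.s.\ (Lemma \ref{l3}).

\subsection{Theoretical and empirical loss functions}

Let $\Pi$ be the orthogonal projection, in $L^2(\PP)$, onto the closed span of the constants and the variables $\ip{b}{\psi(X_0)}_{\HH}$, $b\in\HH$. Its values are regarded as functions of $x=X_0$. The unregularized loss and its estimate are
\begin{align*}
M(t,z;x)&=\Pi\big[d^2(Y_0(t),z)\big](x),\\
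\widehat M_n(t,z;x)&=\frac1n\sum_{s=1}^nw_n(X_s,x)\,d^2(Y_s(t),z).
\end{align*}
By the spectral theorem, $M(t,z;\cdot)$ is the limit in $L^2(P)$, as $\lambda\downarrow0$, of
\[
\E\big[\big(1+\ip{\psi(\cdot)}{(R+\lambda)^{-1}\psi(X_0)}_{\HH}\big)\,d^2(Y_0(t),z)\big].
\]
It is thus the infinite-dimensional form of the loss in \cite{PM}. Appendix \ref{aC} shows that it has a version that is continuous on $K$, and this version is used throughout.

The predictors $\widehat Y(x)(t)$ and $\widehat Y_n(x)(t)$ minimize $M(t,\cdot\,;x)$ and $\widehat M_n(t,\cdot\,;x)$ over $K_t$. Let $\mathcal{U}$ be the set of $x$ for which the first minimizer is unique for every $t$. For $x\in\mathcal{U}$, the curve $\widehat Y(x)$ is continuous, and it minimizes the loss integrated over $\T$, which is the criterion of \cite{TFR}.

\section{Consistency for an arbitrary ergodic response}\label{s4}

\subsection{The response inherits the laws of large numbers of the regressor}

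\begin{theorem}\label{th1}
For every stationary ergodic process $X$ in a standard Borel space, and every sequence $N$, the following are equivalent.
\begin{itemize}
\item[(a)] $\E D_n(F_n;X^{[m]},1)\to0$ for every $m$ and every $N$-sieve on $E^m$.
\item[(b)] $N$ is admissible for $X^{[m]}$, for every $m$.
\end{itemize}
The equivalence also holds with almost sure convergence in (a) and strong admissibility in (b).
\end{theorem}

Statement (a) concerns the regressor only, while (b) covers all responses. The proof is in Appendix \ref{aA}, and its idea is as follows. On each block of length $k$, choose the function in $F_k$ that overfits the response most, and record its value at the current regressor. This gives a vector $\xi_k\in L^2(\PP)$. For $l$ much larger than $k$, the inner product of $\xi_k$ and $\xi_l$ can be computed from (a), however the functions were chosen. These inner products determine the norm of each weak limit of $(\xi_k)$. The norm forces the limit to be a fixed function of $X_0$, and a fixed function does not overfit.

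\begin{remark}
Let $Y$ take values in a Polish metric space, with $(X,Y)$ stationary ergodic. Admissibility gives the uniform law over any $N_n$ functions $f(x,y)$ that are bounded by one and $1$-Lipschitz in $y$. To see this, approximate $Y_s$ in probability by a function $Y'_s$ of $Y_s$ with finitely many values $y_j$. Then use the weights $\mathbf{1}\{Y_s'=y_j\}$ with the functions $f(\cdot,y_j)$. Theorem \ref{th1} therefore applies to empirical risk minimization over sieves, for any bounded loss that is Lipschitz in the response.
\end{remark}

\subsection{Regressors with conditional densities}

\begin{theorem}\label{th2}
Let $X$ be stationary ergodic in a standard Borel space.
\begin{itemize}
\item[(a)] If $\sigma_X(q)\to0$, every sequence $N$ with $\log N_n=o(n)$ is strongly admissible for $X$.
\item[(b)] Suppose that $\sigma_X(1)=0$. Let $Y$ take finitely many values, with $Z=(X,Y)$ stationary ergodic. Then $Z$ can be constructed together with independent copies $Z'_1,Z'_2,\dots$ of $Z_0$ in such a way that
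\begin{equation}\label{tv}
\Big\|\frac1n\sum_{s=1}^n\delta_{Z_s}-\frac1n\sum_{s=1}^n\delta_{Z'_s}\Big\|_{\mathrm{TV}}\longrightarrow0\qquad\text{a.s.}
\end{equation}
If $X$ is a Markov chain, the condition $\sigma_X(1)=0$ is also necessary for \eqref{tv}, even with constant $Y$.
\end{itemize}
\end{theorem}

Equation \eqref{tv} says that, once time order is forgotten, the data are an independent sample in which $o(n)$ points have been replaced. Any symmetric procedure whose consistency for independent data survives such replacements is therefore consistent here.

The new step in the proof (Appendix \ref{aB}) is that attaching a stationary response with finitely many values cannot increase $\sigma$. The remaining tools are known. Part (a) uses the martingale and conditional density argument of Gy\"orfi \cite{Gy}. Part (b) uses the soft local times of Popov and Teixeira \cite{PT}, which were applied in \cite{BGP} to compare Markov chains with independent sequences.

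\subsection{Consistency of the curve predictors}

Let $X'$ denote a new regressor curve, with law $P$ and independent of the sample.

\begin{theorem}\label{th3}
Assume (i)--(iii). Let $\lambda_n\to0$ satisfy $e_n=o_P(\lambda_n)$, and suppose that $(\lceil e^{C/\lambda_n}\rceil)$ is admissible for $X$, for every $C>0$. Then
\begin{equation}\label{loss}
\int\sup_{(t,z)\in K}\big|\widehat M_n(t,z;x)-M(t,z;x)\big|^2\,dP(x)=o_P(1),
\end{equation}
and
\begin{equation}\label{pred}
\mathbf{1}\{X'\in\mathcal{U}\}\,\sup_{t\in\T}d\big(\widehat Y_n(X')(t),\widehat Y(X')(t)\big)=o_P(1).
\end{equation}
\end{theorem}

The conditions on $\lambda_n$ involve only the law of $X$. They can be met whenever some $N_n\to\infty$ is admissible, by taking $\lambda_n=(\E e_n)^{1/2}+(\log N_n)^{-1/2}$ for large $n$. If $\sigma_X(q)\to0$, the admissibility requirement holds as soon as $n\lambda_n\to\infty$.

The conditional Fr\'echet mean can be estimated under fewer assumptions. Let $\pi_n$ be increasing partitions of $E$, with $k_n$ cells, that generate its Borel sets. Put
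\[
M^*(t,z;x)=\E[d^2(Y_0(t),z)\mid X_0=x].
\]
Let $M_n^*(t,z;x)$ be the average of $d^2(Y_s(t),z)$ over those $s\leq n$ for which $X_s$ lies in the cell of $x$, or zero if there are none.

\begin{corollary}\label{cor}
Assume only (i), and let $(2^{k_n})$ be admissible for $X$. Then
\[
\int\sup_{\T\times\M}|M_n^*-M^*|\,dP\longrightarrow0
\]
in probability. Consequently, \eqref{pred} holds for the minimizers of $M_n^*$ and $M^*$ over $\M$, with $\mathcal{U}$ the set of $x$ at which the conditional Fr\'echet mean is unique for all $t$. Under strong admissibility the integral converges a.s. In particular, it converges a.s.\ for every $k_n=o(n)$ if the regressor is absolutely regular, at whatever rate.
\end{corollary}

\section{Examples}\label{s5}

\paragraph{Strongly mixing regressors.} Let $\alpha(q)\to0$ be the strong mixing coefficients of $X$. The covariance inequality for bounded variables gives
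\[
\E D_n(F;X^{[m]},1)^2\leq\frac{|F|}{n}\Big(2m+8\sum_{q=1}^n\alpha(q)\Big).
\]
By Theorem \ref{th1}, some $N_n\to\infty$, determined by $\alpha$, is admissible. Thus Theorem \ref{th3} and Corollary \ref{cor} are available for every strongly mixing regressor.

If $\alpha$ decays geometrically, the blocking inequality in \cite[Theorem 1.3]{Bosq}, with about $\sqrt n$ blocks, bounds the probability of a fixed deviation of one average by $Ce^{-c\sqrt n}$. Every $N$ with $\log N_n=o(\sqrt n)$ is then strongly admissible. This covers the infinite-dimensional Gaussian autoregression $G_s=\rho G_{s-1}+\varepsilon_s$ with $0<|\rho|<1$, and its images under measurable maps. Theorem \ref{th2} does not apply to $G$, since $\sigma_G\equiv1$ by the Feldman--H\'ajek theorem.

\paragraph{Regressors that need not mix.} Let $\varepsilon_s$ be independent with a common centred Gaussian law on a separable Banach space. Let $S$ be any stationary ergodic process in the Cameron--Martin space of that law, independent of $\varepsilon$. Put $X_s=\Phi(S_s+\varepsilon_s)$, where $\Phi$ is measurable, for instance a time-varying exponential map. The marginal law of $S_1+\varepsilon_1$ and its conditional law given the past are both equivalent to the law of $\varepsilon_1$. Hence $\sigma_X(1)=0$, and both parts of Theorem \ref{th2} apply. The signal $S$ may be quasi-periodic or have arbitrarily long memory.

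\paragraph{Ergodic regressors are not enough.} The next example adapts the diagonal method of \cite{Nobel} to a single, known regressor process.

\begin{proposition}\label{prop}
On every $\M$ of positive dimension there is an ergodic process $X$ of smooth curves, satisfying (ii), with the following properties.
\begin{itemize}
\item[(a)] $X_s$ is a function of independent signs $B_s,B_{s-1},\dots$. Changing the signs $B_{s-j}$, $j\geq m$, moves $X_s$ by at most $4^{-m}$ in the supremum distance.
\item[(b)] No estimator, even one that uses the law of $X$, satisfies \eqref{pred} for all responses obeying (i) and (iii) with $P(\mathcal{U})=1$.
\end{itemize}
\end{proposition}

By (a), this regressor is $L^p$-$m$-approximable at an exponential rate, in the sense of \cite{HKo}. So neither that notion of weak dependence nor the ergodicity of moments used in \cite{TFR} can replace admissibility when the response is left free.

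\section{Final comments}\label{s6}

For the estimators considered here, consistency requires a restriction on the dependence of the regressor, and only ergodicity of the pair. Three limits should be noted. First, no rate can be attached to Theorem \ref{th1}, because for $F_n=\{1\}$ its conclusion is the ergodic theorem for an arbitrary $W$. Second, Theorem \ref{th3} concerns prediction at a new random regressor. It does not give uniformity over a ball of regressors, which \cite{TFR} considers for the regularized target. Third, condition (a) of Theorem \ref{th1} is exact for the uniform laws, but it is not claimed to be necessary for the existence of some consistent regression estimator.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{th1}}\label{aA}

Taking $W=1$ shows that (b) implies (a). For the converse it suffices to treat $X$ itself, because the windows of $X^{[m]}$ are functions of windows of $X$. Replacing $W$ by $W'$ changes $D_n$ by at most $P_n|W-W'|+\E|W_0-W_0'|$. By truncation and scaling we may therefore assume $|W|\leq1$.

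Work on the sequence space of $(X,W)$, with its ergodic shift $T$. Write $\ip{\cdot}{\cdot}$ and $\ip{\cdot}{\cdot}_P$ for the inner products of $L^2(\PP)$ and $L^2(P)$, and put $\Lambda(f)=\E[W_0f(X_0)]$.

\begin{lemma}\label{l1}
Let $\xi_k$ be random variables and $g_k$ Borel functions on $E$, all bounded by one. Suppose that
\begin{gather}
\lim_{k\to\infty}\limsup_{l\to\infty}\big|\ip{\xi_k}{\xi_l}-\ip{g_k}{g_l}_P\big|=0,\label{A1}\\
\lim_{l\to\infty}\big(\ip{h(X_0)}{\xi_l}-\ip{h}{g_l}_P\big)=0\quad\text{for every Borel }h:E\to[-1,1].\label{A2}
\end{gather}
Then $\ip{W_0}{\xi_k}-\Lambda(g_k)\to0$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which $\xi_k\to\xi$ and $g_k\to g$ weakly, with $|g|\leq1$. Letting $l$ and then $k$ tend to infinity along it, \eqref{A1} gives $\|\xi\|^2=\|g\|_P^2$. Taking $h=g$ in \eqref{A2} gives $\ip{g(X_0)}{\xi}=\|g\|_P^2$. Hence $\|\xi-g(X_0)\|^2=0$. Along this subsequence the quantity in the statement tends to $\ip{W_0}{\xi-g(X_0)}=0$.
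\end{proof}

\subsection*{Convergence in mean}

Let $\Delta_n=\sup_{|F|\leq N_n}\E D_n(F;X,1)$. By (a), $\Delta_n\to0$. Fix an $N$-sieve $(F_n)$. Let $f_n$ be a random element of $F_n\cup(-F_n)$ such that
\[
\frac1n\sum_{s=1}^nW_sf_n(X_s)-\Lambda(f_n)=D_n(F_n;X,W).
\]
Let $f_{n,t}=f_n\circ T^t$ be the function chosen in the same way on the block $t+1,\dots,t+n$. Define
\[
\xi_n=\frac1n\sum_{i=1}^nf_{n,-i}(X_0),\qquad g_n(x)=\E f_n(x).
\]
By stationarity, every bounded variable $U$ satisfies
\begin{equation}\label{dual}
\ip{U}{\xi_n}=\E\Big[\frac1n\sum_{j=1}^n(U\circ T^j)\,f_n(X_j)\Big].
\end{equation}
With $U=W_0$, this gives $\E D_n(F_n;X,W)=\ip{W_0}{\xi_n}-\Lambda(g_n)$. With $U=h(X_0)$, it shows that the difference in \eqref{A2} is at most $\E D_l(hF_l;X,1)\leq\Delta_l$ in absolute value. It remains to prove \eqref{A1}.

Fix $k$. Take $U=\xi_k$ and $n=l$ in \eqref{dual}, and substitute $t=j-i$. Up to boundary terms of total size at most $2k/l$,
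\begin{equation}\label{two}
\ip{\xi_k}{\xi_l}=\E\Big[\frac1l\sum_{t=0}^{l-1}\frac1k\sum_{i=1}^k(f_{k,t}f_l)(X_{t+i})\Big].
\end{equation}
For a nonrandom $f:E\to[-1,1]$, define
\[
G_f(x_1,\dots,x_k)=\max_{h\in F_k}\Big|\frac1k\sum_{i=1}^k(hf)(x_i)-\ip{h}{f}_P\Big| .
\]
Then $0\leq G_f=G_{-f}\leq2$ and $\E G_f(X_1^{[k]})\leq\Delta_k$. The inner average in \eqref{two} differs from $\ip{f_{k,t}}{f_l}_P$ by at most $G_{f_l}(X^{[k]}_{t+1})$. The families $\{G_f-1:f\in F_l\}$, $l\geq1$, form an $N$-sieve on $E^k$. Hence (a) gives
\[
\E\max_{f\in F_l}\frac1l\sum_{t=1}^{l}G_f(X_t^{[k]})\leq\Delta_k+o(1),\qquad l\to\infty .
\]
Finally, the stationary ergodic sequence $(f_{k,t})_t$ takes finitely many values. So $l^{-1}\sum_{t=0}^{l-1}f_{k,t}\to g_k$ in $L^2(P)$, a.s.\ and boundedly, and
\[
\E\Big[\frac1l\sum_{t=0}^{l-1}\ip{f_{k,t}}{f_l}_P\Big]=\E\ip{g_k}{f_l}_P+o(1)=\ip{g_k}{g_l}_P+o(1).
\]
The upper limit in \eqref{A1} is therefore at most $\Delta_k$. Lemma \ref{l1} gives $\E D_n(F_n;X,W)\to0$.

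\subsection*{Almost sure convergence}

Assume the almost sure form of (a). The argument is repeated with blocks of random length.

\emph{Step 1: a maximal bound.} Put
\[
\Delta_k^*=\sup\ \E\sup_{n\geq k}D_n(F_n;X,1),
\]
where the first supremum is over $N$-sieves. Then $\Delta_k^*\to0$. Otherwise there would be infinitely many disjoint finite ranges of $n$, and families on each range, for which the expected maximum over the range exceeds a fixed positive number. Joining these families into one sieve would contradict (a).

\emph{Step 2: tilings.} A \emph{tiling} is a shift-covariant random collection of disjoint finite intervals of $\mathbb{Z}$, called tiles. It need not cover $\mathbb{Z}$. Let $J$ be the tile containing $0$; expressions involving $J$ are zero if there is none. For a bounded sequence $u_t=u_0\circ T^t$, stationarity gives
\begin{equation}\label{mt}
\E[u_0\mathbf{1}\{0\text{ is covered}\}]=\E\Big[\frac1{|J|}\sum_{t\in J}u_t\Big].
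\end{equation}
Let $D(I,F)$ be the unweighted deviation computed on the interval $I$. Shifting $I$ by at most $\delta|I|$, where $0<\delta<1$, changes it by at most $2\delta$. Averaging over the nonnegative shifts of this size yields
\begin{equation}\label{shift}
D(I,F)\leq2\delta+\frac1{\delta|I|}\sum_{t\in I}D\big([t,t+|I|),F\big).
\end{equation}
If all tiles have length at least $l$, then \eqref{mt} and \eqref{shift} give $\E D(J,F_{|J|})\leq2\delta+\Delta_l^*/\delta$. Hence
\begin{equation}\label{tile}
\E D(J,F_{|J|})\to0\qquad(l\to\infty),
\end{equation}
uniformly over such tilings and over $N$-sieves. The same holds for each window process.

\emph{Step 3: tiles on which the law fails.} Suppose that $D_n(F_n;X,W)$ does not tend to zero a.s. Its upper limit is shift invariant, so it exceeds some $c>0$ a.s. Call an interval of length $n$ \emph{bad} if the weighted deviation over $F_n$ on it exceeds $c$. For each $k$ choose $k'\geq k$ such that, with probability at least $1-1/k$, a bad interval with length in $[k,k']$ starts at $0$.

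Enlarge the system by an independent sequence of independent uniform variables. This preserves ergodicity. Use them to mark each site with probability $1/(kk')$. Starting from each mark, scan to the right until the next mark. If the current site starts a bad interval with length in $[k,k']$ that ends before the next mark, take the shortest one as a tile and jump past it. Otherwise move one step. Call the result the $k$-tiling. The site $0$ is uncovered with probability at most $2/k$.

For each tile $I$ choose $f_I\in F_{|I|}\cup(-F_{|I|})$ whose signed weighted deviation on $I$ exceeds $c$. Now let $f_{k,t}=f_I$ if $t$ belongs to the $k$-tile $I$, and $f_{k,t}=0$ if $t$ is uncovered. Put $\xi_k=f_{k,0}(X_0)$ and $g_k(x)=\E f_{k,0}(x)$. By \eqref{mt},
\begin{equation}\label{bad}
\ip{W_0}{\xi_k}-\Lambda(g_k)\geq c\,(1-2/k).
\end{equation}

\emph{Step 4: the hypotheses of Lemma \ref{l1}.} Condition \eqref{A2} follows from \eqref{mt} and \eqref{tile}, applied to the sieve $(hF_n)$. For \eqref{A1}, fix $k$ and define a function on $E^{k'}$ by
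\[
G_f(x_1,\dots,x_{k'})=\max_{k\leq n\leq k'}\ \max_{h\in F_n}\Big|\frac1n\sum_{i=1}^n(hf)(x_i)-\ip{h}{f}_P\Big| .
\]
Its mean is at most $\Delta_k^*$. Let $J$ be the $l$-tile containing $0$. By \eqref{mt},
\[
\ip{\xi_k}{\xi_l}=\E\Big[\frac1{|J|}\sum_{t\in J}(f_{k,t}f_J)(X_t)\Big].
\]
At most two $k$-tiles are cut by the ends of $J$. On each $k$-tile $I\subset J$, apply \eqref{shift} to the family $f_JF_{|I|}$. This gives
\[
\Big|\ip{\xi_k}{\xi_l}-\E\Big\langle\frac1{|J|}\sum_{t\in J}f_{k,t},\,f_J\Big\rangle_P\Big|
\leq\frac{4k'}l+2\delta+\frac1\delta\,\E\Big[\frac1{|J|}\sum_{t\in J}G_{f_J}(X_t^{[k']})\Big].
\]
By \eqref{tile} for $X^{[k']}$ and the sieve $\{G_f-1:f\in F_n\}$, the last expectation is at most $\Delta_k^*+o(1)$ as $l\to\infty$. By the ergodic theorem in both time directions, averages of $f_{k,t}$ over intervals containing $0$ converge to $g_k$ as their length grows. So the expectation on the left equals $\ip{g_k}{g_l}_P+o(1)$. Letting $l\to\infty$, then $k\to\infty$, then $\delta\to0$ proves \eqref{A1}. Lemma \ref{l1} now contradicts \eqref{bad}. \qed

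\section{Proof of Theorem \ref{th2}}\label{aB}

The next lemma uses the chain rule argument that bounds directed information by entropy (cf.\ \cite{Mas}).

\begin{lemma}\label{l2}
If $Z=(X,Y)$ is stationary and $Y$ takes $a<\infty$ values, then $\sigma_Z(q)\leq\sigma_X(q)$ for every $q$.
\end{lemma}

\begin{proof}
Let $\mathcal{X}_s$ and $\mathcal{F}_s$ be generated by $X$ and by $Z$ up to time $s$. Write $Y_i^j=(Y_i,\dots,Y_j)$, and let $I$ and $H$ denote conditional mutual information and entropy. Fix $m\geq1$ and put $\mathbf{Y}=Y_{1-m}^{nq}$. By stationarity and the monotonicity of information,
\begin{align*}
n\,I(X_1^q;Y_{1-m}^0\mid\mathcal{X}_0)
&\leq\sum_{j=0}^{n-1}I(X_{jq+1}^{jq+q};\mathbf{Y}\mid\mathcal{X}_{jq})\\
&=H(\mathbf{Y}\mid\mathcal{X}_0)-H(\mathbf{Y}\mid\mathcal{X}_{nq})\leq(nq+m)\log a .
\end{align*}
Letting $n\to\infty$ gives $I(X_q;Y_{1-m}^0\mid\mathcal{X}_0)\leq q\log a$, whatever $m$ is.

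Let $\kappa$ and $\kappa'$ be the conditional laws of $X_q$ given $\mathcal{X}_0$ and given $\mathcal{F}_0$. As $m\to\infty$, the conditional law given $\mathcal{X}_0$ and $Y_{1-m}^0$ converges weakly to $\kappa'$ a.s., for a Polish topology on $E$. Lower semicontinuity of relative entropy and Fatou's lemma give $\E\,\mathrm{KL}(\kappa'\|\kappa)\leq q\log a$. Hence $\kappa'\ll\kappa$ a.s.

Take a set that is null for the product measure in the definition of $\sigma_X(q)$ and carries the singular part. Let $A\subset E$ be its section at the observed past of $X$. Then $\PP(X_q\in A)=\sigma_X(q)$, and a.s.\ $\kappa\ll P$ outside $A$. Therefore $\kappa'\ll P$ outside $A$. On $\{x\notin A\}$, the conditional law of $Z_q$ given $\mathcal{F}_0$ is thus absolutely continuous with respect to the product of $P$ and counting measure. A.s.\ it gives no mass to the set where the density of $Z_0$ with respect to this product vanishes. So, on $\{x\notin A\}$, it is absolutely continuous with respect to the law of $Z_0$. The remaining mass has mean $\sigma_X(q)$.
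\end{proof}

\emph{Proof of (a).} By the approximation at the start of Appendix \ref{aA}, we may assume that $W$ takes finitely many values and $|W|\leq1$. Let $Z=(X,W)$, with marginal law $Q$, and fix $q$. Let $\kappa_s$ be the conditional law of $Z_s$ given $\mathcal{F}_{s-q}$, with Lebesgue decomposition $\kappa_s=p_sQ+\kappa_s^\perp$. By Lemma \ref{l2}, the mean mass of $\kappa_s^\perp$ is at most $\sigma_X(q)$. Since $\E\kappa_s=Q$, also $\|1-\E p_0\|_{L^1(Q)}\leq\sigma_X(q)$. The ergodic theorem, for $p_s$ in $L^1(Q)$ and for the mass of $\kappa_s^\perp$, gives
\[
\limsup_n\ \sup_{|h|\leq1}\Big|\frac1n\sum_{s=1}^n\int h\,d\kappa_s-\int h\,dQ\Big|\leq2\sigma_X(q)\qquad\text{a.s.}
\]
For fixed $h$ with $|h|\leq1$, the variables $h(Z_s)-\int h\,d\kappa_s$ are martingale differences along each residue class modulo $q$. For $n\geq q$, Azuma's inequality gives
\[
\PP\Big(\Big|\frac1n\sum_{s=1}^n\Big(h(Z_s)-\int h\,d\kappa_s\Big)\Big|>\epsilon\Big)\leq2q\,e^{-n\epsilon^2/(16q)} .
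\]
Sum this over $h(x,w)=wf(x)$ with $f\in F_n$, and over $n$. The sum is finite because $\log N_n=o(n)$. Hence $\limsup_nD_n(F_n;X,W)\leq2\sigma_X(q)$ a.s., for every $q$.

\medskip
\emph{Proof of (b).} Let $Q$ be the law of $Z_0$. By Lemma \ref{l2}, $Z_s$ has a conditional density $p_s$ with respect to $Q$, given $\mathcal{F}_{s-1}$. Identify the state space with a Borel subset of $[0,1]$. We use the following fact \cite[Proposition 4.1]{PT}.
\begin{quote}
Take a Poisson process of points $(z,v)$, $v>0$, with intensity $Q(dz)\,dv$, and a probability density $p$ with respect to $Q$. Let $\theta$ be the least number such that the graph of $\theta p$ contains a point. This point is a.s.\ unique. Its first coordinate has law $pQ$, and $\theta$ is an independent standard exponential variable. The other points, lowered by $\theta p$, form a Poisson process with the same intensity, independent of both.
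\end{quote}
Sample $(Z_s)_{s\leq0}$ independently of the Poisson process, and apply this fact successively with $p_1,p_2,\dots$. This constructs $Z$ with the correct law, together with independent standard exponential variables $\theta_s$ that are independent of $Z$. Distinct indices use distinct Poisson points. The point used for $Z_s$ has original height $L_s(Z_s)$, where $L_s=\sum_{j=1}^s\theta_jp_j$. Let $Z_1',Z_2',\dots$ be the first coordinates of all the Poisson points, in increasing order of original height. They are independent with law $Q$.

The ergodic theorem gives $L_s/s\to1$ in $L^1(Q)$ a.s. Fix $\epsilon>0$ and put $A_s=\{z:L_{s-1}(z)>(1+\epsilon)s\}$, so that $Q(A_s)\to0$ a.s. Given the construction up to time $s-1$, the probability that $Z_s\in A_s$ is
\[
\int_{A_s}p_s\,dQ\leq C\,Q(A_s)+\int(p_s-C)^+dQ\qquad\text{for every }C>0 .
\]
The Ces\`aro means of the right side converge a.s.\ to $\E\int(p_0-C)^+dQ$, which tends to zero as $C\to\infty$. By the strong law for bounded martingale differences, $Z_s\in A_s$ for only $o(n)$ indices $s\leq n$. The sequence $\theta_sp_s(Z_s)$ is stationary and finite, so it exceeds $\epsilon s$ for only $o(n)$ indices $s\leq n$.

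Thus all but $o(n)$ of the points used for $Z_1,\dots,Z_n$ have height at most $(1+2\epsilon)n$. There are $(1+2\epsilon)n+o(n)$ Poisson points below that height, and the lowest $n$ give $Z_1',\dots,Z_n'$. At most $2\epsilon n+o(n)$ observations are therefore unmatched. Since $\epsilon$ is arbitrary, \eqref{tv} follows.

For the converse, let $X$ be Markov. Then $\sigma_X(1)=\PP((X_0,X_1)\in A)$ for some set $A$ with $(P\otimes P)(A)=0$. A.s., no pair of terms with distinct indices in an independent sample lies in $A$. So each $s<n$ with $(X_s,X_{s+1})\in A$ leaves $X_s$ or $X_{s+1}$ unmatched. By the ergodic theorem, at least $n\sigma_X(1)/2-o(n)$ observations are unmatched. \qed

\section{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}\label{aC}

We use the following \emph{separation property}, both for the balls $K_t$ and with $\M$ in their place. Let $u$ be continuous on $K$, and let $u(t,\cdot)$ have a unique minimizer $z_u(t)$ in $K_t$ for every $t$. Since $K_t$ varies continuously in the Hausdorff distance, $z_u$ is continuous. By compactness, for each $\epsilon>0$,
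\[
\inf\{u(t,z)-u(t,z_u(t)):(t,z)\in K,\ d(z,z_u(t))\geq\epsilon\}>0 .
\]
Hence, if $u_n\to u$ uniformly, any pointwise minimizers of $u_n$ converge uniformly to $z_u$.

\begin{lemma}\label{l3}
Under (i)--(ii), $e_n\to0$ a.s.
\end{lemma}

\begin{proof}
The ergodic theorem in $C(\T\times\M)$ and the separation property give $\widehat\mu_n\to\mu$ uniformly, a.s. Let $S(p,y)$ be the set of shortest vectors $v$ with $\exp_pv=y$. The derivative of $d^2(\cdot,y)$ at $p$ in the direction $u$ is $-2\max_{v\in S(p,y)}\ip{v}{u}$. At $p=\mu(t)$, the mean derivatives in the directions $u$ and $-u$ are nonnegative. Adding them shows that $\ip{v}{u}$ is a.s.\ constant on $S(\mu(t),X_0(t))$. Letting $u$ run through a basis, this set is a.s.\ a single point (cf.\ \cite{LB}).

Define
\[
\omega_\delta(x)=\int_{\T}\sup\big\{|v-V(x)(t)|^2:\ v\in S(p,x(t)),\ d(p,\mu(t))\leq\delta\big\}\,dt .
\]
Since $S$ has a compact graph, dominated convergence gives $\int\omega_\delta\,dP\to0$ as $\delta\to0$. For each $\delta$, a.s.\ $\|\widehat V-V\|_{\HH}^2\leq\omega_\delta$ for all large $n$. Hence $\widehat V-V$ tends to zero in mean square under both $P_n$ and $P$. The ergodic theorem for $V(X_s)$ and for $V(X_s)\otimes V(X_s)$ completes the proof.
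\end{proof}

The next two lemmas assume the hypotheses of Theorem \ref{th3}. For $b\in\HH$ write $f_b=\ip{b}{\psi}_{\HH}$, and let $[f]_B$ be $f$ truncated to $[-B,B]$. Let $c_0$ be a bound for $\|\psi\|_{\HH}$.

\begin{lemma}\label{l4}
For every weight with $|W|\leq1$ and every $B>0$,
\[
\E\sup_{\|b\|^2\leq1/\lambda_n}\big|P_n(W[f_b]_B)-\E\big(W_0[f_b]_B(X_0)\big)\big|\to0 .
\]
\end{lemma}

\begin{proof}
We use the Gaussian shift argument familiar from the dual Sudakov inequality \cite[Section 3.3]{LT}. By monotone convergence, it suffices to bound the supremum over a finite-dimensional subspace, with a bound that does not depend on the subspace. Let $b^*$ attain this supremum.

Fix $\tau>0$ and put $N_n=\lceil e^{1/(\tau^2\lambda_n)}\rceil$. Draw independent centred Gaussian vectors $\gamma_1,\dots,\gamma_{N_n}$ in the subspace, with covariance $\tau^2I$, independently of the data. Condition on the data, and put $|b|_n^2=P_nf_b^2+\int f_b^2dP$. Markov's inequality gives $|\gamma_1|_n\leq2\tau c_0$ with probability at least $1/2$. For any symmetric set $A$,
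\[
\PP(\gamma_1\in b+A)\geq e^{-\|b\|^2/(2\tau^2)}\,\PP(\gamma_1\in A).
\]
So the probability that no $\gamma_j$ satisfies $|\gamma_j-b^*|_n\leq2\tau c_0$ is at most $\exp(-\frac12e^{1/(2\tau^2\lambda_n)})$, which tends to zero.

Outside this event the supremum is at most $4\tau c_0+B\,D_n(F;X,W)$, where $F=\{[f_{\gamma_j}]_B/B:j\leq N_n\}$. On the event it is at most $2B$. The family $F$ is independent of the data, and admissibility gives $\sup_{|F|\leq N_n}\E D_n(F;X,W)\to0$. The upper limit in question is therefore at most $4\tau c_0$, and $\tau$ is arbitrary.
\end{proof}

\begin{lemma}\label{l5}
Let $W$ take values in a separable Hilbert space $\GG$, with $(X,W)$ stationary ergodic and $\E\|W_0\|^2<\infty$. Put $A_nW(x)=n^{-1}\sum_{s=1}^nw_n(X_s,x)W_s$, and let $\Pi$ act coordinatewise. Then $\int\|A_nW-\Pi W_0\|^2dP=o_P(1)$.
\end{lemma}

\begin{proof}
First let $W$ be real. Put $\widehat b=(\widehat R+\lambda_n)^{-1}P_n(W\widehat\psi)$ and $\widehat f=\ip{\widehat b}{\widehat\psi}_{\HH}$, so that $A_nW=P_nW+\widehat f$. The vector $\widehat b$ attains
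\[
J_n=\max_{b\in\HH}\big\{2P_n(W\ip{b}{\widehat\psi}_{\HH})-\ip{b}{\widehat Rb}_{\HH}-\lambda_n\|b\|^2\big\},
\]
and
\begin{equation}\label{J}
J_n=P_n(W\widehat f)=P_n\widehat f^{\,2}+\lambda_n\|\widehat b\|^2\leq P_nW^2 .
\end{equation}
By the definition of $e_n$, each of the quantities
\begin{equation}\label{three}
P_n(\widehat f-f_{\widehat b})^2,\qquad\|\widehat f-f_{\widehat b}\|_P^2,\qquad\big|\,\|f_{\widehat b}\|_P^2-P_n\widehat f^{\,2}\big|
\end{equation}
is at most $e_n\|\widehat b\|^2\leq(e_n/\lambda_n)P_nW^2$. It follows that
\begin{equation}\label{stab}
\int(A_nW)^2dP\leq(6+8e_n/\lambda_n)\,P_nW^2 .
\end{equation}

Now suppose $|W|\leq1$, and write $\Pi W_0=\E W_0+f^*$. Then $\E[W_0f_b(X_0)]=\ip{f^*}{f_b}_P$ for all $b$. Testing the maximum with fixed vectors $b$ gives
\[
\liminf_nJ_n\geq\sup_b\big\{2\ip{f^*}{f_b}_P-\|f_b\|_P^2\big\}=\|f^*\|_P^2\qquad\text{a.s.}
\]
The quantities \eqref{three} are $o_P(1)$. Hence $f_{\widehat b}$ has second moment at most $1+o_P(1)$ under both $P_n$ and $P$. Truncating it at $B$ changes $P_n(Wf_{\widehat b})$ and its population counterpart by at most $(1+o_P(1))/B$ each. Since $\|\widehat b\|^2\leq1/\lambda_n$, Lemma \ref{l4} applies to the truncated function. Letting $B\to\infty$ after $n\to\infty$, we obtain
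\[
\ip{f^*}{f_{\widehat b}}_P=P_n(Wf_{\widehat b})+o_P(1)=J_n+o_P(1).
\]
Also $\|f_{\widehat b}\|_P^2\leq J_n+o_P(1)$, by \eqref{J} and \eqref{three}. Therefore
\[
\|f_{\widehat b}-f^*\|_P^2\leq J_n-2J_n+\|f^*\|_P^2+o_P(1)\leq o_P(1).
\]
This proves the lemma for bounded real $W$, and by linearity for $W$ with finitely many values in $\GG$.

In general, approximate $W_s$ in mean square by a function of $W_s$ with finitely many values. Summing \eqref{stab} over an orthonormal basis of $\GG$, and using the ergodic theorem, controls the effect of this approximation on $A_nW$. Its effect on $\Pi W_0$ is controlled because $\Pi$ is a contraction.
\end{proof}

\emph{Proof of Theorem \ref{th3}.} We embed the loss in a Sobolev space, an idea also used in \cite{RCMR}. Since $2r<\operatorname{inj}\M$, there is a smooth function $\ell$ on $\M\times\M$ that equals $d^2$ wherever $d\leq2r$. Fix an integer $j>\frac12\dim\M$. The separable Hilbert space $\GG=H^1(\T;H^j(\M))$ embeds continuously in $C(\T\times\M)$.

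Put $W_s(t,z)=\ell(Y_s(t),z)$. The map $y\mapsto\ell(y,\cdot)$ is Lipschitz into $H^j(\M)$, so (iii) gives $\E\|W_0\|_{\GG}^2<\infty$. On $K$ we have $W_s(t,z)=d^2(Y_s(t),z)$. Point evaluations are continuous on $\GG$, so they commute with $\Pi$. Hence the restriction of $\Pi W_0$ to $K$ is a continuous version of $M$, and the restriction of $A_nW$ is $\widehat M_n$. Lemma \ref{l5} gives \eqref{loss}. Thus $\widehat M_n(\cdot\,;X')\to M(\cdot\,;X')$ uniformly on $K$, in probability. The separation property gives \eqref{pred}. \qed

\medskip
\emph{Proof of Corollary \ref{cor}.} Apply admissibility to the $2^{k_n}$ functions with values $\pm1$ that are constant on the cells of $\pi_n$. For every weight $W$ this gives
\begin{equation}\label{cells}
\sum_{C\in\pi_n}\big\|P_n(W\mathbf{1}_C)-\E[W_0\mathbf{1}_C(X_0)]\big\|\to0
\end{equation}
in probability, and a.s.\ under strong admissibility. By approximation with simple variables, \eqref{cells} also holds for the bounded variables $W_s=d^2(Y_s(\cdot),\cdot)$ in $C(\T\times\M)$.

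Let $\overline M_n(x)$ be the conditional mean of this $W_0$, given that $X_0$ lies in the cell of $x$. Then
\[
\int\|M_n^*-\overline M_n\|\,dP\leq(\operatorname{diam}\M)^2\sum_{C}|P_n(C)-P(C)|
+\sum_{C}\big\|P_n(W\mathbf{1}_C)-\E[W_0\mathbf{1}_C(X_0)]\big\| .
\]
Both sums tend to zero by \eqref{cells}. Martingale convergence gives $\int\|\overline M_n-M^*\|\,dP\to0$. The assertion on minimizers follows from the separation property. The last assertion follows from Theorem \ref{th2}(a) and $\sigma_X\leq\beta_X$. \qed

\section{Proof of Proposition \ref{prop}}

Let $B_s$ be independent fair signs and $U_s=(B_s,B_{s-1},\dots)$. List as $\phi_1,\phi_2,\dots$ all functions of finitely many coordinates with values $\pm1$, in such a way that $\phi_k$ depends only on the first $k$ coordinates. Let $\gamma$ be a unit speed geodesic and let $r\leq1$ be small. Put
\[
X_s(t)=\gamma\Big(r\sum_{k\geq1}4^{-k}\phi_k(U_s)\cos(k\pi t)\Big).
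\]
Property (a) is immediate. A law in a sufficiently small ball has a unique Fr\'echet mean, which is the only critical point of its Fr\'echet function in that ball \cite[Theorem 2.1]{Af}. Hence (ii) holds, and $\mu(t)$ is obtained by replacing each $\phi_k(U_s)$ by its mean. The constants and the linear functionals of $\psi(X_0)$ therefore span all the $\phi_k(U_0)$. So $\Pi$ is conditional expectation given $U_0$.

Consider responses $Y_s(t)=\gamma(r\eta_s)$, where $\eta_s=\pm1$ and $(U,\eta)$ is stationary ergodic. They satisfy (i), and (iii) with $o\equiv\gamma(0)$. The loss is a convex combination of the squared distances to $\gamma(-r)$ and $\gamma(r)$. By the triangle inequality, its unique minimizer is $\gamma(r\,h(U_0))$, where $h(U_0)=\E[\eta_0\mid U_0]$.

Suppose that an estimator satisfies \eqref{pred} for all these responses. Evaluate it at $t=0$, apply the map $z\mapsto d(z,\gamma(-r))/r-1$, and truncate to $[-1,1]$. This gives estimators $\widehat h_n$ with $\E\|\widehat h_n-h\|\to0$, where the norm is that of $L^2$ under the law of $U_0$.

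Choose inductively disjoint intervals $I_1,I_2,\dots$ of coordinates, of odd length, and integers $n_1<n_2<\dots$. Let $\tau_k$ be the sign of the sum of the coordinates in $I_k$, and put $\chi_k=\tau_1\cdots\tau_k$. The functions $\chi_k$ are orthonormal. Given $I_1,\dots,I_k$, choose $n_k$ so that $\E\|\widehat h_{n_k}-h\|\leq2^{-k}$ for each of the two responses $\eta_s=\chi_k(U_s)$ and $\eta_s=-\chi_k(U_s)$. Then choose $I_{k+1}$ so long that
\[
\PP\big(\tau_{k+1}(U_0)\neq\tau_{k+1}(U_1)\big)\leq2^{-k}/n_k .
\]

Let $\zeta$ be a fair sign independent of $U$, and put $\eta^k_s=\zeta\chi_k(U_0)\chi_k(U_s)$. The sign $\zeta\chi_k(U_0)$ is fair and independent of $U$. So $(U,\eta^k)$ is the equal mixture of the two stationary processes used to choose $n_k$. By the Borel--Cantelli lemma, each $\eta_s^k$ is a.s.\ eventually constant in $k$. Call the limit $\eta_s$. Then $(U,\eta)$ is stationary, and $\eta_s=\eta_s^k$ for all $1\leq s\leq n_k$ with probability at least $1-2^{1-k}$. For the data $(U,\eta)$ it follows that
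\[
\min\big(\|\widehat h_{n_k}-\chi_k\|,\ \|\widehat h_{n_k}+\chi_k\|\big)\to0\qquad\text{a.s.},
\]
because the expectations of these minima are summable.

This convergence holds a.s.\ on almost every ergodic component of $(U,\eta)$. On almost every component $U$ keeps its law, since it is ergodic. On such a component $\widehat h_{n_k}$ also converges in probability to a fixed function $h$. But Bessel's inequality gives $\|h\pm\chi_k\|^2\geq1-2|\ip{h}{\chi_k}|\to1$, a contradiction. \qed

\end{document}
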